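\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}[1]{\textsl{#1}}

\title{A short proof of the time and synchronization bounds\\ of Low Cost Work Stealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Low Cost Work Stealing, due to Rito and Paulino, is a scheduler in which processors keep their work private until a thief asks for some.
On $P$ processors, it runs a computation of work $T_1$ and critical-path length $T_\infty$ in expected time $O(T_1/P+T_\infty)$, using $O(PT_\infty)$ synchronization instructions in expectation, and both bounds have exponential tails.
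We give a short proof of this theorem under its original assumptions: the dag has out-degree at most two, each processor executes one instruction per step, and the constant-time split deques meet their specification.
The idea is to double the weight of a ready node once for every node queued ahead of it.
Executing the first node of a queue then halves the weight of all the others.
This makes the enabling tree, the structural lemma and the top-heavy deques lemma unnecessary.
The only probabilistic tools left are linearity of expectation and one use of Markov's inequality.
\end{abstract}

\section{Introduction}

Work Stealing is the standard way to schedule multithreaded computations.
Every processor stores ready work in a double-ended queue (deque), and adds and removes work at the bottom.
A processor with nothing to do becomes a \emph{thief}: it picks a random \emph{victim} and tries to take the top item of the victim's deque.
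Blumofe and Leiserson~\cite{BL} proved that this rule has asymptotically optimal expected running time.

Sharing a deque has a price, because its owner has to synchronize even when no thief is present~\cite{Attiya}.
Rito and Paulino~\cite{RP} showed that most of this price can be avoided.
In their Low Cost Work Stealing algorithm, a processor exposes work only on request, one node at a time.
The running time stays asymptotically optimal, and the expected number of Compare-And-Swap (CAS) and Memory Fence (MFence) instructions is $O(PT_\infty)$, however large the total work is.

As in other analyses of Work Stealing, the difficulty is that a thief can reach only the top of a deque, while the node that holds up the computation may lie anywhere in it.
The usual answer is to prove that the top node is the most important one.
This takes an invariant about the ancestry of the nodes in a deque, and weights tuned so that the top node outweighs the rest.
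So, can one do without comparing the nodes of a deque at all?
One can, because removing the top node brings every other node one place closer to the top.
We use weights that count this as progress.

\subsection{Related work}

Blumofe and Leiserson~\cite{BL} group steal attempts into rounds of size $\Theta(P)$, as we also do.
They bound the number of rounds by a delay-sequence argument, in a dag augmented with edges that record the deque order.

Arora \textit{et al.}~\cite{ABP} introduce a potential that is exponential in the depths of the ready nodes in the \emph{enabling tree} of the execution.
Their structural lemma shows that deques are sorted by depth, and hence that the top node carries a constant fraction of its processor's potential.
A balls-and-weighted-bins lemma and a Chernoff bound finish the proof.
Acar \textit{et al.}~\cite{ACR} analyze private deques with a potential of this kind.
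Singer \textit{et al.}~\cite{SAL} measure depth in the dag itself, but still rely on top-heavy deques.

Rito and Paulino~\cite{RP} adapt each step of~\cite{ABP} to split deques, weighting private, public and assigned nodes differently.
Theirs is the only earlier proof of the theorem that we know of.
Cust\'odio \textit{et al.}~\cite{CPR} evaluate the algorithm experimentally.

Tchiboukdjian \textit{et al.}~\cite{TGT} bound the \emph{expected} decrease of a potential, rather than the probability of a large decrease.
We take this idea from them.
The way we turn it into a tail bound is the standard multiplicative drift argument (see~\cite{DG}).

Gu \textit{et al.}~\cite{GNS} give a simplified analysis of ordinary Work Stealing that uses no potential.
It is stated for series-parallel dags and allows more asynchrony than we do.
They apply a Chernoff bound to each path of the dag and take a union bound over the paths.

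\subsection{Contributions}

We prove the main theorem of Rito and Paulino~\cite[Theorem~3.10]{RP} in full, including its tail bounds.
It appears below as Theorem~\ref{thm:main}.
We use their model and their assumption that the deques meet their specification, and none of their lemmas.
Two choices make the proof short.
\begin{enumerate}
\item A ready node weighs $4^{h}2^{a}$, where $h$ is its height in the dag and $a$ is the number of nodes ahead of it.
No relation between the heights of the nodes in a deque is needed.
\item A node keeps its place until it is \emph{executed}, even after it has been exposed or stolen.
Only one kind of event then changes the potential, and it is checked by the inequality $1+2<4$.
\end{enumerate}
We have not seen this position-dependent weight in earlier analyses of Work Stealing.
Lemmas~\ref{lem:time} and~\ref{lem:sync} condense counting arguments from~\cite{ABP,RP}, and Lemma~\ref{lem:two} is a two-attempt version of the reasoning behind~\cite[Lemma~3.6]{RP}.

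\subsection{Preliminaries}
\label{sec:model}

A computation is a dag with one root, one sink and out-degree at most two, whose nodes are instructions.
It has $T_1$ nodes.
The \emph{height} $h(v)$ is the number of nodes on a longest path starting at $v$, and $T_\infty$ is the height of the root.
A node is \emph{enabled} by the execution of its last remaining predecessor, and is \emph{ready} from then until it is executed.
The root is ready at the start.
The execution ends with the sink, which is necessarily the last node executed.

In each time step, each of the $P$ processors executes one instruction.
The instructions of a step take effect in an arbitrary order, which may depend on the past but not on random choices yet to be made.

\section{Low Cost Work Stealing}
\label{sec:algorithm}

This section recalls the scheduler of~\cite{RP}.

\subsection{The Split Deque}

A split deque has a \emph{public} part at the top and a \emph{private} part below it.
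Its owner uses the first four of the following methods, and thieves use the last.
\begin{description}
\item[\op{push}] adds a node at the bottom of the private part.
\item[\op{pop}] takes the bottom private node, or returns \textsc{race} if there is none.
\item[\op{updateBottom}] makes the top private node public, if there is one.
\item[\op{popBottom}] takes the bottom public node, or returns \textsc{empty} if there is none.
\item[\op{popTop}] takes the top public node, or returns \textsc{empty} if there is none. It may instead abort, with no effect.
\end{description}
As in~\cite{RP}, we assume that every call takes constant time and that the \emph{relaxed semantics} holds.
This means that each non-aborting call takes effect atomically at some moment during the call, and that a \op{popTop} aborts only if another call removes the topmost node while it is running.

\subsection{The Algorithm}

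Each processor has a split deque, initially empty, and a flag $\mathit{targeted}$, initially \textsc{false}.
Accesses to the flag are not cached, so a read sees the latest write.
One processor starts with the root assigned to it.
All processors repeat Algorithm~\ref{alg} until the execution ends.
A call that returns no node leaves the caller without an assigned node.

\begin{algorithm}[h]
\caption{One iteration of Low Cost Work Stealing.}
\label{alg}
\begin{algorithmic}[1]
\If{own $\mathit{targeted}$ flag is \textsc{true}}
  \State call \op{updateBottom}, then reset the flag to \textsc{false}
\EndIf
\If{a node is assigned}
  \State execute it
  \State if it enables two nodes, assign one and \op{push} the other
  \State if it enables one node, assign that node
  \State if it enables none, assign the result of \op{pop} or, on \textsc{race}, of \op{popBottom}
\Else
  \State draw a victim $q$ uniformly from the $P$ processors
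  \State assign the result of \op{popTop} on $q$'s deque
  \State if the result is \textsc{empty}, set $q$'s flag to \textsc{true}
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Synchronization in the Implementation}
\label{sec:impl}

The implementation in~\cite{RP} stores the nodes in an array, with an index for the bottom of each part.
Only the owner writes the array and these two indices.
A \op{push} writes one private cell and increments the private index.
A \op{pop} compares the two indices and, if they differ, decrements the private index and reads one cell.
Neither method reads anything that another processor writes.
Nothing they write matters to a thief until a later \op{updateBottom} publishes it.
Hence they need no CAS or MFence, and neither does the plain read of the flag.

All of the scheduler's synchronization therefore lies in calls to \op{updateBottom}, \op{popBottom} and \op{popTop}, and in writes to the flags.
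We allow each of these operations any constant number of CAS and MFence instructions.

\section{Analysis}

Let the integer constant $C$ bound the number of instructions in an iteration.
An iteration is \emph{idle} if it draws a victim.
Let $I$ be the number of victims drawn before the execution ends.
The first two lemmas reduce both costs to $I$ by routine counting (proofs in the appendix).

\begin{lemma}
\label{lem:time}
The execution takes at most $C\left(\frac{T_1+I}{P}+1\right)$ steps.
\end{lemma}

\begin{lemma}
\label{lem:sync}
The scheduler executes $O(I+P)$ CAS and MFence instructions.
\end{lemma}

\subsection{Bounds on the number of idle iterations}

For the analysis only, let each processor append the nodes it enables to a \emph{list}.
If it enables two, the one to be pushed goes first.
A processor starts a new, empty list whenever it steals a node.
A node is deleted from its list when it is executed, by whichever processor; being stolen does not move it.
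Initially the root is alone in the list of its processor.
Thus every ready node is in exactly one list.

Thieves work at the top of a deque and the owner at the bottom.
So a processor's current list reads, from front to back: the nodes stolen from it and not yet executed, its deque from top to bottom, the node it is about to push, and the node it will execute next (unless it stole that node).
Any of these may be absent.
Its older lists contain only stolen nodes, since it steals only when its deque is empty.
In particular:
\begin{enumerate}
\item[(a)] a node that was not stolen is last in its list when it is executed;
\item[(b)] if the first node of a list is in a deque, it is the topmost node there.
\end{enumerate}

Let $a(v)$ be the number of nodes ahead of a ready node $v$ in its list.
Define the \emph{weight} of $v$ and the \emph{potential} by
\[
w(v)=4^{h(v)}\,2^{a(v)},\qquad \Phi=\sum_{v\text{ ready}}w(v).
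\]
The potential starts at $4^{T_\infty}$, is at least $1$ during the execution, and is $0$ afterwards.
The weight of a list is the sum of the weights of its nodes.

The next lemma is the heart of the proof.
Executing the first node of a list is worth a quarter of the whole list, however light that node is.

\begin{lemma}
\label{lem:drop}
Fix a time interval and consider the lists as they stand at its start.
Let $X$ be the total weight of those whose first node is executed during the interval.
Then $\Phi$ decreases by at least $X/4$ over the interval.
\end{lemma}

\begin{proof}
Weights change only when some node $v$ is executed.
The weights of the nodes behind $v$ are then halved, and $v$ is replaced by at most two nodes of smaller height.
These enter an empty list if $v$ was stolen.
Otherwise, by~(a), they take $v$'s place at the end of its list.
Either way their total weight is at most
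\[
4^{h(v)-1}\left(2^{a(v)}+2^{a(v)+1}\right)=\tfrac34\,w(v).
\]
Say that this execution \emph{touches} $v$ and the nodes behind it.
It lowers $\Phi$ by at least a quarter of the weight of the touched nodes, and the other ready nodes keep their weights.
Every node counted in $X$ is touched during the interval, and still has its starting weight when it is first touched.
Summing over these nodes proves the lemma.
\end{proof}

Two well-separated steal attempts suffice to get the first node of a list executed: one to have it exposed and one to take it.

\begin{lemma}
\label{lem:two}
Let $u$ be the first node of a list of processor $q$ at some moment of step $t$.
If $q$ is drawn as a victim at steps $s\ge t+3C$ and $s'\ge s+3C$, then $u$ is executed before step $s'+3C$.
\end{lemma}

\begin{proof}
Suppose not.
A node that is assigned, or removed from a deque, is executed in its holder's current or next iteration, hence less than $2C$ steps later.
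So neither happens to $u$ up to step $s'+C$.
Any pending \op{push} of $u$ finishes before step $t+C$.
Thus $u$ is in $q$'s deque throughout steps $t+C,\dots,s'+C$, and by~(b) it is topmost.
The \op{popTop} calls of both attempts lie within these steps.
Neither can return a node or abort, since either outcome requires the removal of the topmost node.
So both return \textsc{empty}.

The first thief therefore sets $q$'s flag at a step in $[s,s+C)$.
Processor $q$ resets the flag either in the iteration it is then performing or in the next one.
The iteration with this reset starts after step $s-C\ge t+C$, ends before step $s+3C\le s'$, and calls \op{updateBottom}.
After that call the topmost node $u$ is public, and it stays public while it is in the deque.
So the second \op{popTop} cannot return \textsc{empty}, a contradiction.
\end{proof}

It remains to take expectations.

\begin{lemma}
\label{lem:idle}
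For every integer $j\ge0$, we have $\Pr\left[I\ge 15CP\,(7T_\infty+j)\right]\le(4/5)^j$.
\end{lemma}

\begin{proof}
Generate an infinite sequence of independent uniform victims in advance, and let the $i$-th draw of the execution use the $i$-th entry.
Cut the sequence into \emph{blocks} of $3CP$ entries, and group these into \emph{phases} of five blocks.
Let $\Phi_0=4^{T_\infty}$.
For $k\ge1$, let $\Phi_k$ be the potential at the last draw of phase $k$, or $0$ if the execution ends before that draw.

Condition on the history up to the end of phase $k\ge0$, and suppose that the execution has not ended.
The entries of phase $k+1$ are independent of this history.
Fix a nonempty list, with first node $u$ and processor $q$.
The second and fourth blocks of phase $k+1$ both contain $q$ with probability at least
\[
1-2\left(1-\tfrac1P\right)^{3CP}\ \ge\ 1-2e^{-3}\ >\ \tfrac45 .
\]
In that case $u$ is executed during the phase.
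This is clear if the execution ends during the phase.
Otherwise it follows from Lemma~\ref{lem:two}: a step contains at most $P$ draws, so the first, third and fifth blocks provide the three gaps of $3C$ steps.

Apply Lemma~\ref{lem:drop} to the phase.
By linearity of expectation, $X$ has conditional mean at least $\frac45\Phi_k$, so the potential falls by at least $\frac15\Phi_k$ in conditional expectation.
Hence $\E[\Phi_{k+1}]\le\frac45\E[\Phi_k]$, and Markov's inequality gives
\[
\Pr[I\ge 15CPk]\ \le\ \Pr[\Phi_k\ge1]\ \le\ \E[\Phi_k]\ \le\ 4^{T_\infty}(4/5)^k .
\]
Take $k=7T_\infty+j$ and use $(4/5)^7<1/4$.
\end{proof}

We now obtain the theorem of Rito and Paulino and its corollary.

\begin{theorem}
\label{thm:main}
In the model of Sections~\ref{sec:model} and~\ref{sec:algorithm}, let Low Cost Work Stealing run a computation of work $T_1$ and critical-path length $T_\infty$ on $P$ processors, and let $0<\varepsilon<1$.
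\begin{enumerate}
\item The execution time is $O\left(\frac{T_1}{P}+T_\infty\right)$ in expectation, and $O\left(\frac{T_1}{P}+T_\infty+\ln\frac1\varepsilon\right)$ with probability at least $1-\varepsilon$.
\item The number of CAS and MFence instructions executed by the scheduler is $O(PT_\infty)$ in expectation, and $O\left(P\left(T_\infty+\ln\frac1\varepsilon\right)\right)$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing the tail bound of Lemma~\ref{lem:idle} over $j$ gives $\E[I]\le15CP(7T_\infty+5)$.
Since $4/5\le e^{-1/5}$, taking $j=\lceil5\ln(1/\varepsilon)\rceil$ gives $I=O(P(T_\infty+\ln(1/\varepsilon)))$ with probability at least $1-\varepsilon$.
Substitute these bounds into Lemmas~\ref{lem:time} and~\ref{lem:sync}.
\end{proof}

\begin{corollary}
In the same setting, let $C_{\mathrm{CAS}}$ and $C_{\mathrm{MFence}}$ bound the costs of one CAS and one MFence.
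The synchronization overhead is $O\left((C_{\mathrm{CAS}}+C_{\mathrm{MFence}})PT_\infty\right)$ in expectation, and $O\left((C_{\mathrm{CAS}}+C_{\mathrm{MFence}})P\left(T_\infty+\ln\frac1\varepsilon\right)\right)$ with probability at least $1-\varepsilon$.
\end{corollary}

\begin{proof}
Each instruction counted in Theorem~\ref{thm:main} costs at most $C_{\mathrm{CAS}}+C_{\mathrm{MFence}}$.
\end{proof}

\section{Comparison with Earlier Analyses}

The table shows what becomes of each ingredient that~\cite{RP} uses to bound $I$.

\begin{center}
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\hline
In~\cite{RP} & Here\\
\hline
Enabling tree and structural lemma & Not needed\\
Top-heavy deques lemma & Not needed\\
Three kinds of weight, changed by three kinds of event & One weight, changed by one kind of event (Lemma~\ref{lem:drop})\\
Effect of a steal attempt & Lemma~\ref{lem:two}\\
Separate treatment of empty and nonempty deques & Not needed\\
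Balls and weighted bins & Linearity of expectation\\
Successful phases and a Chernoff bound & Markov's inequality\\
\hline
\end{tabular}
\end{center}

The last two rows come from working with expectations, as in~\cite{TGT}.
The other savings come from the lists and their weights.
These lists need not be top-heavy, since a node of small height can stand ahead of one of great height.

The argument is also economical next to path-based proofs such as~\cite{BL,GNS}.
Such a proof has to account for the nodes lying above the awaited node of a path, prove a concentration bound along the path, and take a union bound over exponentially many paths.
For split deques it would also need a statement like Lemma~\ref{lem:two}.
Here the displayed estimate in the proof of Lemma~\ref{lem:drop} pays for both the buried nodes and the branching, and no path is followed.

Finally, the proof applies to ordinary Work Stealing in the model of Section~\ref{sec:model}, with constant-time concurrent deques that meet the relaxed semantics.
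There every node of a deque is public, so the first paragraph of the proof of Lemma~\ref{lem:two} already reaches a contradiction.
Lemmas~\ref{lem:time}, \ref{lem:drop} and~\ref{lem:idle} are unchanged.
They give the bounds of~\cite{ABP} on time and steal attempts for dedicated processors.

\section{Conclusion}

We have reproved the time and synchronization bounds of Low Cost Work Stealing in their original model.
Two well-separated steal attempts get the first node of a list executed, and this removes a quarter of the list's weight.
The expected potential therefore shrinks by a constant factor every $O(P)$ attempts.
Since it starts at $4^{T_\infty}$, there are $O(PT_\infty)$ attempts in expectation, and both bounds follow by counting.

\begin{thebibliography}{10}

\bibitem{ACR}
U.~A. Acar, A.~Chargu\'eraud and M.~Rainey.
Scheduling parallel programs by work stealing with private deques.
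In \emph{PPoPP}, 2013.

\bibitem{ABP}
N.~S. Arora, R.~D. Blumofe and C.~G. Plaxton.
Thread scheduling for multiprogrammed multiprocessors.
\emph{Theory of Computing Systems}, 34(2):115--144, 2001.

\bibitem{Attiya}
H.~Attiya, R.~Guerraoui, D.~Hendler, P.~Kuznetsov, M.~M. Michael and M.~Vechev.
Laws of order: expensive synchronization in concurrent algorithms cannot be eliminated.
In \emph{POPL}, 2011.

\bibitem{BL}
R.~D. Blumofe and C.~E. Leiserson.
Scheduling multithreaded computations by work stealing.
\emph{Journal of the ACM}, 46(5):720--748, 1999.

\bibitem{CPR}
R.~Cust\'odio, H.~Paulino and G.~Rito.
Efficient synchronization-light work stealing.
In \emph{SPAA}, 2023.

\bibitem{DG}
B.~Doerr and L.~A. Goldberg.
Adaptive drift analysis.
\emph{Algorithmica}, 65, 2013.

\bibitem{GNS}
Y.~Gu, Z.~Napier and Y.~Sun.
Analysis of work-stealing and parallel cache complexity.
arXiv:2111.04994, 2021.

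\bibitem{RP}
G.~Rito and H.~Paulino.
Scheduling computations with provably low synchronization overheads.
\emph{Journal of Scheduling}, 25, 2022. doi:10.1007/s10951-021-00706-6.
Statement numbers and comparisons refer to arXiv:1810.10615.

\bibitem{SAL}
K.~Singer, K.~Agrawal and I-T.~A. Lee.
Reduced I/O latency with futures.
arXiv:1906.08239, 2019.

\bibitem{TGT}
M.~Tchiboukdjian, N.~Gast and D.~Trystram.
Decentralized list scheduling.
\emph{Annals of Operations Research}, 207, 2013. arXiv:1107.3734.

\end{thebibliography}

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Suppose that the execution reaches step $t$.
Before that step, each processor has completed at least $\lfloor(t-1)/C\rfloor\ge t/C-1$ iterations.
Each of these executes a node or draws a victim, so $P(t/C-1)\le T_1+I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sync}]
We count the operations singled out in Section~\ref{sec:impl}, up to the end of the execution.
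\begin{itemize}
\item Each draw leads to at most one \op{popTop} and at most one write of \textsc{true}. There are at most $I$ of each.
\item Each \op{updateBottom}, with the reset that follows it, needs a write of \textsc{true} to the caller's flag since its previous reset, or since the start. There are at most $I$ of each.
\item Each successful \op{popBottom} removes a different node exposed by an \op{updateBottom}. There are at most $I$ of them.
\item After an unsuccessful \op{popBottom}, the caller draws a victim in its next iteration, unless the execution ends first. There are at most $I+P$ such calls.
\end{itemize}
Each operation uses $O(1)$ CAS and MFence instructions.
Finishing the iterations in progress when the sink is executed adds $O(P)$ more.
\end{proof}

\end{document}
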